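\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\est}{\theta^{\circ}}
\allowdisplaybreaks[4]
\begin{document}

\title{A Doubling Approach to Discrete-Time Extremum Seeking: Linear Loops with Polylogarithmic Dependence on the Hessian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time extremum seeking (ES) of static maps by linear schemes, which process the measured output linearly with coefficients fixed in advance. The classical gradient-based loop is of this type. Let $\kappa$ be the ratio of the known upper and lower bounds on the Hessian. Linear feedback from gradients, to which averaging leads, needs order $\sqrt{\kappa}$ steps to halve the worst-case error. We show that the limit for ES itself is logarithmic. Every linear scheme needs $\frac12\log_2\kappa-\mathrm{O}(1)$ measurements. For scalar quadratic maps with known extremum value and exact measurements, the classical loop with redesigned periodic dithers attains this bound up to an additive constant. For $n$-dimensional quadratic maps with bounded extremum value and bounded noise, $\mathrm{O}(\log^n\kappa)$ measurements suffice for the same loop when $n$ and the other data are fixed, at the price of large dithers. With exact measurements, a linear periodic filter reduces this to $\mathrm{O}(n^2\log\kappa)$ for any dither amplitude. Finally, with exact measurements, one linear scheme locates the minimizer of every smooth strongly convex map with given bounds, using a number of measurements polynomial in $n$ and $\log\kappa$. The error bounds hold at prescribed, equally spaced instants.
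\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, Discrete-time systems, Hessian uncertainty, Fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

ES steers the input of an unknown map to its optimum by using measurements of the output only. The classical controller is very simple. It adds a dither to the input, multiplies the output by a known signal and integrates the product. Washout filters, low-pass filters and compensators may be inserted \cite{ak03}. All these operations are linear in the measurement.

Stability of ES was proved by averaging in \cite{kw00} for continuous time and in \cite{ckal02} for discrete time; see \cite{fkb13} for the multi-variable discrete-time loop. The resulting convergence rate depends on the unknown Hessian. Newton-based ES \cite{gkn12} removes this dependence locally by a nonlinear Riccati filter. Unbiased ES \cite{ydk24} removes the residual error by time-varying amplitudes and gains. Quantitative conditions were obtained in \cite{zf22} through the time-delay approach to averaging \cite{fz20}. Yang and Fridman \cite{yf23} simplified that analysis and extended it to $n$ inputs, large Hessian uncertainty and discrete time. Recent constructive results for discrete-time classical and unbiased ES are given in \cite{jfy26}.

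In discrete time, the rates guaranteed in this way are slow. Let $H_mI_n\le H\le H_MI_n$ be the known bounds on the Hessian and let $\kappa=H_M/H_m$. The condition of \cite[Corollary 2]{yf23} certifies a decay rate $1-\lambda\varepsilon$ with $\lambda\varepsilon<\kappa^{-2}$, and it is observed there that rescaling the gain does not help. This raises the question of how fast the loop can be, if the dithers are free and the uncertainty is large. The averaged system suggests the answer $\sqrt\kappa$, since it is a linear feedback from the gradient. For any such feedback with predetermined coefficients, the worst-case relative error after $N$ steps is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^N$, even in dimension one \cite{as16}. The same rate limits periodic feedback from the gradient \cite{wcjg24}.

In this paper, we show that ES is not subject to this limit. The output contains a term that is quadratic in the estimation error, which averaging treats as a disturbance. Through this term, every measurement can double the degree of the error as a polynomial in the Hessian. The contributions are as follows.

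First, every linear scheme needs $\frac12\log_2\kappa-\mathrm{O}(1)$ measurements to halve the worst-case error (Theorem \ref{th1}).

Second, the filter-free loop of \cite{yf23}, with other periodic dither signals, attains this bound up to an additive constant for scalar quadratic maps with known extremum value and no noise. For $n$-dimensional quadratic maps with bounded extremum value and bounded noise, $\mathrm{O}(\log^n\kappa)$ measurements suffice when the other data are fixed (Theorem \ref{th2}). In the scalar noise-free case, any decay rate per step can be assigned to a two-sample average of the estimate (Corollary \ref{co2}). These designs need large dithers.

Third, for quadratic maps and exact measurements, a linear periodic filter achieves $\mathrm{O}(n^2\log\kappa)$ globally and with any dither amplitude. It also tolerates small noise (Theorem \ref{th3}). Thus $\log\kappa$ is the exact order for noise-free quadratic maps in every fixed dimension.

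Fourth, the effect does not require a quadratic map. With exact measurements, a number of measurements polynomial in $n$ and $\log\kappa$ suffices for all strongly convex maps with Lipschitz gradient and minimizer in a known ball (Theorem \ref{th4}). This is the class for which the bound of \cite{as16} is stated. Hence, for linear algorithms in fixed dimension, function values are more powerful than gradients.

The mechanism for quadratic maps is the Newton--Schulz iteration \cite{sch33} and its Chebyshev scaling \cite{ps91}, and the lower bound uses the polynomial method as in \cite{as16,ny83}. To our knowledge, it is new that a linear controller can make the unknown map perform these computations. Linearity is essential to the question. An unrestricted algorithm can interpolate a quadratic map from $(n+1)(n+2)/2$ exact values, and can use cutting planes for convex maps \cite{ny83,gls88}.

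Section \ref{sec2} treats the lower bound and the classical loop, and Section \ref{sec3} treats loops with linear filters. Both sections give the theory first and examples afterwards. Section \ref{sec4} concludes, and the Appendix contains the proofs.

\textbf{Notation:} $\mathbf{I}[p,q]=\{p,p+1,\ldots,q\}$, and $e_i$ is the $i$th unit vector. The Euclidean norm and the induced matrix norm are $|\cdot|$ and $\|\cdot\|$. Constants in $\mathrm{O}(\cdot)$ are absolute unless other data are said to be fixed.

\section{Classical ES}\label{sec2}

\subsection{A Doubling Approach to ES}

Consider the measurements
\begin{equation}
y(k)=Q(\theta(k))+d(k),\qquad |d(k)|\le d_M, \label{meas}
\end{equation}
where $\theta(k)\in\mathbf{R}^n$ is the input, $d$ is an arbitrary noise with known bound $d_M\ge0$, and
\begin{equation}
Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^{\T}H(\theta-\theta^*). \label{quad}
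\end{equation}
The quantities $\theta^*$, $Q^*$ and $H=H^{\T}$ are unknown. We use the following assumptions.

\textbf{A1} $|\theta^*-\theta_0|\le\sigma_0$ with known $\theta_0$ and $\sigma_0>0$.

\textbf{A2} $|Q^*|\le Q_M^*$ with known $Q_M^*$.

\textbf{A3} $H_mI_n\le H\le H_MI_n$ with known $0<H_m\le H_M$.

We write $\kappa=H_M/H_m$ (this symbol has another meaning in \cite{yf23}). A \emph{linear scheme} is a controller
\begin{equation}
\begin{aligned}
\xi(k+1)&=A(k)\xi(k)+B(k)y(k)+b(k),\\
\theta(k)&=C(k)\xi(k)+S(k),\\
\est(k)&=C^{\circ}(k)\xi(k)+S^{\circ}(k),
\end{aligned}\label{lin}
\end{equation}
of any finite dimension, where $\est$ is the estimate of $\theta^*$. The coefficients and $\xi(0)$ may depend on the known bounds, but not on the measurements. The classical loop is
\begin{equation}
\theta(k)=\hat\theta(k)+S(k),\quad
\hat\theta(k+1)=\hat\theta(k)+M(k)y(k), \label{loop}
\end{equation}
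with $\hat\theta(0)=\theta_0$. Here $M$ includes the gain $\varepsilon L$ of \cite{yf23}. For this loop we use the estimate
\[
\est(k)=\hat\theta(k)+S(k-1),\qquad S(-1)=0.
\]

\begin{theorem}\label{th1}
Let $n\ge1$, $\kappa>1$, $\eta\in(0,1)$ and $d=0$. Suppose that a linear scheme ensures $|\est(N)-\theta^*|\le\eta\sigma_0$ for all maps (\ref{quad}) with $Q^*=0$ that satisfy \textbf{A1} and \textbf{A3}. Then
\begin{equation}
2^N-1\ge\frac{\ln(1/\eta)}{\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}
\ge\frac{\sqrt\kappa-1}{2}\ln\frac1\eta. \label{lower}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A1.
\end{proof}

\begin{remark}\label{re1}
Let $\tilde\theta=\hat\theta-\theta^*$, and delete the term $\frac12\tilde\theta^{\T}H\tilde\theta$ from $y$ in (\ref{loop}), as in a local analysis. The transition matrix of this linearized loop is a product of $N$ factors $I_n+M(k)S^{\T}(k)H$, so it has degree at most $N$ in $H$. The proof of Theorem \ref{th1} then gives (\ref{lower}) with $N$ in place of $2^N-1$. Any improvement on $\sqrt\kappa$ must therefore come from the deleted term.
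\end{remark}

To see how this term helps, let $n=1$ and $Q^*=d=0$. Hold $S$ constant and put $M(k)=-\mu_k$. Then $v_k=\mu_kH(\theta(k)-\theta^*)$ satisfies
\[
v_{k+1}=\frac{\mu_{k+1}}{2\mu_k}\,v_k(2-v_k).
\]
If the gain doubles at each step, then $1-v_{k+1}=(1-v_k)^2$. Thus $v_k\to1$ for all $v_0\in(0,2)$, whatever the value of $H$. Once $v_k=1$, one step with the gain $2\mu_k$ lands at $\theta^*$. While $v_k$ may still be small, the gain can grow by a factor close to $4$.

We now define gains that follow this plan and leave a margin for $Q^*$ and $d$. Set $\alpha_0=1/(2\kappa)$ and $g_0=1/\kappa$. As long as $\alpha_i\le1/4$, let
\begin{equation}
\alpha_{i+1}=\frac{4\alpha_i(1-\alpha_i)}{1+2\alpha_i},\qquad
g_{i+1}=\frac{4g_i}{1+2\alpha_i}. \label{gain1}
\end{equation}
Let $r$ be the first index with $\alpha_r>1/4$. For an integer tuning parameter $p\ge2$, let
\begin{equation}
g_{r+i}=2^ig_r,\ i\in\mathbf{I}[1,p-1],\qquad g_{r+p}=2^{p+1}g_r. \label{gain2}
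\end{equation}
It is shown in Appendix A2 that the number of gains satisfies
\begin{equation}
N_1=r+p+1\le\lceil\tfrac12\log_2\kappa\rceil+p+1. \label{N1}
\end{equation}

\begin{theorem}\label{th2}
Let \textbf{A1}--\textbf{A3} hold, put $D=(Q_M^*+d_M)/H_m$, and consider (\ref{meas}), (\ref{quad}), (\ref{loop}).

(i) Let $n=1$, $N=N_1$, and let the amplitude $a$ satisfy
\begin{equation}
a\ge2\sigma_0,\qquad a^2\ge4^{p+2}\kappa D. \label{amp}
\end{equation}
Define $2N$-periodic signals by
\[
\begin{aligned}
S(k)&=a, & M(k)&=-g_k/(aH_m),\\
S(k+N)&=0, & M(k+N)&=g_k/(aH_m)
\end{aligned}
\]
for $k\in\mathbf{I}[0,N-1]$. Then $|\theta(k)-\theta^*|\le2a$ for all $k\ge0$, and
\begin{equation}
|\est(jN)-\theta^*|\le\Big(\frac34\Big)^{2^p}a+\frac{2^{p+3}D}{a},\quad j\ge1. \label{ub}
\end{equation}

(ii) Let $n\ge1$, $\eta\in(0,1/2]$ and $R=(\kappa+D/\sigma_0^2)/\eta$. There exist $2N$-periodic signals $S$ and $M$, depending only on $n$, $\eta$ and the known bounds, such that
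\[
|\est(jN)-\theta^*|\le\eta\sigma_0,\quad j\ge1,
\]
where, with an absolute constant $c$,
\begin{equation}
N\le\big(\tfrac12\log_2\kappa+\log_2\ln R+2n+c\big)^n. \label{Nn}
\end{equation}
If $H$ is known to be diagonal, the same holds with
\begin{equation}
N\le n\big(\tfrac12\log_2\kappa+\log_2\ln(nR)+c\big). \label{Nd}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A2.
\end{proof}

In the scalar case with exact data, no linear filter can save more than a bounded number of measurements.

\begin{corollary}\label{co1}
Let $n=1$, $Q_M^*=d_M=0$, $\kappa\ge4$ and $\eta\in(0,1/2]$. Put $N^*=\frac12\log_2\kappa+\log_2\ln(2/\eta)$. To ensure $|\est(N)-\theta^*|\le\eta\sigma_0$ under \textbf{A1}--\textbf{A3}, every linear scheme needs $N>N^*-3$, and the classical loop achieves it with $N<N^*+5$.
\end{corollary}

\begin{proof}
By (\ref{lower}), $2^N>\frac18\sqrt\kappa\ln(2/\eta)$. For the upper bound, use (\ref{N1}) and (\ref{ub}) with $a=2\sigma_0$ and $p=\big\lceil\log_2\frac{\ln(2/\eta)}{\ln(4/3)}\big\rceil$.
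\end{proof}

An unknown $Q^*$ produces errors of opposite signs in the two half-periods, so it can be averaged out. A related use of the symmetry of even maps appears in \cite{kk26}.

\begin{corollary}\label{co2}
Under the conditions of Theorem \ref{th2}(i) with $d=0$,
\[
\Big|\frac{\est(jN)+\est(jN+N)}{2}-\theta^*\Big|\le\frac a2\,\vartheta_p^{\,j},\quad j\ge0,
\]
where
\[
\vartheta_p=3\prod_{i=0}^{p-1}\big[(3/4)^{2^i}+4^{i-p-1}\big].
\]
For fixed $\kappa$, the decay rate per step $\vartheta_p^{1/N}$ tends to $0$ as $p\to\infty$.
\end{corollary}

\begin{proof}
See Appendix A2.
\end{proof}

\begin{remark}
The speed is paid for by amplitude. By (\ref{amp}), the dither exceeds the initial uncertainty, and it grows with $p$ if $D>0$. Between the instants $jN$, the input makes excursions of order $a$. For non-diagonal $H$ and fixed $n$, the amplitudes in Theorem \ref{th2}(ii) are bounded by $\sigma_0$ times a polynomial in $R$ whose degree is of order $2^n$. That design is therefore mainly of theoretical interest. Theorem \ref{th3} below avoids large dithers.
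\end{remark}

\subsection{Examples}

The figures given for our schemes are evaluations of the proved bounds, not simulations.

\subsubsection{Known extremum value}
Let $n=1$, $Q^*=d=0$ and $\sigma_0=1$. With $a=2$ and $p=5$, the bound (\ref{ub}) is below $\eta=2.1\cdot10^{-4}$. Table \ref{tab1} compares the number of measurements with the lower bounds for this $\eta$.

\begin{table}[h]
\caption{Number of measurements in scalar systems}\label{tab1}
\centering
\begin{tabular}{|l|c|c|c|}\hline
$\kappa$ & $10^2$ & $10^4$ & $10^6$\\ \hline
Linearized loop, at least (Remark \ref{re1}) & 43 & 424 & 4235\\ \hline
Any linear scheme, at least (Theorem \ref{th1}) & 6 & 9 & 13\\ \hline
Classical loop, at most (Theorem \ref{th2}) & 10 & 13 & 16\\ \hline
\end{tabular}
\end{table}

\subsubsection{Unknown extremum value}
Take the scalar example of \cite{yf23} with $|Q^*|\le1$, $1\le H\le3$ and $\sigma_0=1$. For the amplitude $0.2$, the decay rate certified there is $1-8\cdot10^{-4}$ and the ultimate bound is $10^{-2}$. The transient bound falls by a factor of $100$ in about $5800$ steps.

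With $p=4$, formulas (\ref{gain1}) and (\ref{gain2}) give the $N=6$ gains $\frac13,1,2,4,8,32$, and (\ref{amp}) holds for the much larger amplitude $a=111$. Since $\vartheta_4<0.07$, Corollary \ref{co2} gives an error below $1.4\cdot10^{-3}$ after $30$ steps, and the error tends to zero.

\section{ES with Linear Filters}\label{sec3}

\subsection{A Doubling Approach to ES}

Newton-based ES \cite{gkn12} multiplies estimates of the gradient and of the Hessian by a matrix $\Gamma\approx H^{-1}$, which makes the controller nonlinear. We place $\Gamma$ in the dither instead. Adapting the shape of the perturbation is familiar from evolution strategies \cite{ho01}. Here its purpose is that the map forms the required products, so that the controller stays linear.

Let $T=(n+1)(n+2)/2$ and $a>0$. During the $j$th period of $T$ steps, hold a vector $\hat\theta_j$ and a symmetric matrix $\Gamma_j$, and apply the inputs
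\[
\hat\theta_j,\qquad \hat\theta_j\pm a\Gamma_je_i,\qquad
\hat\theta_j+a\Gamma_j(e_i+e_l)\ \ (i<l).
\]
Denote the corresponding measurements by $y_0$, $y_i^{\pm}$ and $y_{il}$. Accumulate a vector $\chi_j$ and a symmetric matrix $\Omega_j$ with the entries
\[
\begin{gathered}
(\chi_j)_i=\frac{y_i^+-y_i^-}{2a},\qquad
(\Omega_j)_{ii}=\frac{y_i^++y_i^--2y_0}{a^2},\\
(\Omega_j)_{il}=\frac{y_{il}-y_i^+-y_l^++y_0}{a^2}\quad(i<l).
\end{gathered}
\]
At the end of the period, set
\begin{equation}
\hat\theta_{j+1}=\hat\theta_j-\chi_j,\qquad
\Gamma_{j+1}=2\Gamma_j-\Omega_j, \label{filt}
\end{equation}
starting from $\hat\theta_0=\theta_0$ and $\Gamma_0=I_n/H_M$. This is a $T$-periodic linear scheme with state $(\hat\theta,\Gamma,\chi,\Omega)$ and estimate $\est(jT)=\hat\theta_j$. It uses no bound other than $H_M$.

\begin{theorem}\label{th3}
Let \textbf{A3} hold, and let $\theta^*$ and $Q^*$ be arbitrary. Consider (\ref{meas}), (\ref{quad}), (\ref{filt}), and put $\tilde\theta_j=\hat\theta_j-\theta^*$.

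(i) If $d=0$, then for every $a>0$
\begin{equation}
\tilde\theta_j=(I_n-H/H_M)^{2^j-1}\tilde\theta_0. \label{exact}
\end{equation}
Thus, for $\eta\in(0,1)$, the error is reduced by the factor $\eta$ after $T\lceil\log_2(1+\kappa\ln(1/\eta))\rceil$ measurements.

(ii) Let $16n\kappa H_Md_M\le a^2$. Put $\nu=\sqrt n\,d_M/a$ and $j_0=\lceil\log_{5/4}\kappa\rceil$. Then $\|\Gamma_j\|\le2/H_m$ for all $j$, and
\begin{equation}
|\tilde\theta_j|\le\sqrt\kappa\,\big[2^{j_0-j}(|\tilde\theta_0|+j_0\nu)+2\nu\big],\quad j\ge j_0. \label{iss}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A3.
\end{proof}

\begin{remark}
For fixed $n$ and $\eta$, Theorems \ref{th1} and \ref{th3}(i) show that the optimal number of measurements for linear schemes on noise-free quadratic maps is of order $\log\kappa$. We do not claim that the factor $n^2$ is optimal.
\end{remark}

So far we have used exact algebraic identities of quadratic maps. We now replace (\ref{quad}), \textbf{A2} and \textbf{A3} by the following assumption.

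\textbf{A4} $Q$ is differentiable with minimizer $\theta^*$, and for all $x,x'\in\mathbf{R}^n$
\[
\begin{gathered}
(\nabla Q(x)-\nabla Q(x'))^{\T}(x-x')\ge H_m|x-x'|^2,\\
|\nabla Q(x)-\nabla Q(x')|\le H_M|x-x'|,
\end{gathered}
\]
with known $0<H_m\le H_M$.

The curvature of such a map may oscillate between $H_m$ and $H_M$ at every scale, so the problem does not reduce to the quadratic case by using small signals.

\begin{theorem}\label{th4}
There is an absolute constant $c$ with the following property. Let $n\ge1$, $\kappa\ge2$, $\eta\in(0,1/2]$ and $d=0$. There exists an $N$-periodic linear scheme with
\[
N\le c\,\big(n\ln(\kappa/\eta)\big)^{c}
\]
such that every map satisfying \textbf{A1} and \textbf{A4}, with any extremum value, obeys
\[
|\est(jN)-\theta^*|\le\eta\sigma_0,\quad j\ge1.
\]
If the coefficients are rescaled after each period according to a fixed schedule, then $|\est(jN)-\theta^*|\le\eta^j\sigma_0$.
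\end{theorem}

\begin{proof}
See Appendix A4.
\end{proof}

\begin{remark}
The main step of the proof uses gain doubling to make the unknown map multiply two numbers to any prescribed accuracy. The scheme can then run a variant of the ellipsoid method \cite{ny83,gls88}. Linear operations combined with one \emph{known} nonlinearity are known to support general computation \cite{ss95}. Here the nonlinearity is unknown, and the same coefficients must work for the whole class. Theorem \ref{th4} is an existence result: the exponent $c$ and the gains are large, and no useful noise margin is claimed.
\end{remark}

\subsection{Examples}

\subsubsection{Scalar systems}
Return to the example with $1\le H\le3$ and $\sigma_0=1$. Here $T=3$. By (\ref{exact}), the error after $12$ measurements is at most $(2/3)^{15}<2.3\cdot10^{-3}$, for any $Q^*$ and any amplitude.

\subsubsection{Vector systems}
The example of \cite{jfy26} has $n=3$, $H_m=9.5$, $H_M=111$ and $\sigma_0=1$. The decay rate certified there for delay-free classical ES is $1-0.9\cdot10^{-6}$. The scheme (\ref{filt}) has $T=10$. By (\ref{exact}), its error is below $3.6\cdot10^{-3}$ after $60$ measurements and below $1.2\cdot10^{-5}$ after $70$.

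\section{Conclusion}\label{sec4}

For noise-free quadratic maps in fixed dimension, the number of measurements that linear discrete-time ES needs is of order $\log\kappa$. This is exponentially smaller than the limit $\sqrt\kappa$ of its linearized model. The classical loop is optimal up to an additive constant for scalar maps with exact data, and polylogarithmic dependence on $\kappa$ persists for smooth strongly convex maps with exact measurements.

Three questions remain open. We do not know the optimal joint dependence on $n$ and $\kappa$, whether the exponent $n$ in (\ref{Nn}) can be removed without filters, or whether Theorem \ref{th4} has a counterpart with moderate gains and a useful noise margin.

\section*{Appendix}

\subsection*{A1: Proof of Theorem \ref{th1}}

Take $H=hI_n$ and $\theta^*=\theta_0\pm\sigma_0e_1$, and denote the resulting estimates by $\est_\pm$. We regard $h$ as a real variable. If $\xi(k)$ is a polynomial in $h$ of degree at most $2^k-1$, then
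\[
y(k)=\tfrac h2|\theta(k)-\theta^*|^2
\]
has degree at most $2^{k+1}-1$, and so does $\xi(k+1)$. By induction,
\[
P(h)=1-\frac{e_1^{\T}[\est_+(N)-\est_-(N)]}{2\sigma_0}
\]
is a polynomial of degree at most $m=2^N-1$.

The assumed accuracy gives $|P|\le\eta$ on $[H_m,H_M]$. For $h=0$ both maps give $y=0$, so $P(0)=1$. A real polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded outside this interval by $|T_m|$, where $T_m$ is the Chebyshev polynomial \cite{riv90}. Hence
\[
1\le\eta\,T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)
\le\eta\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^m.
\]
This is the first inequality in (\ref{lower}). The second follows from $\ln(1+x)\le x$.

\subsection*{A2: Proofs of Theorem \ref{th2} and Corollary \ref{co2}}

Dividing $y$ by $H_m$, we may assume $H_m=1$. We first bound the gains. For $i<r$, (\ref{gain1}) gives
\[
\frac1{\alpha_{i+1}}=\frac1{4\alpha_i}+\frac3{4(1-\alpha_i)}\le\frac1{4\alpha_i}+1.
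\]
So $1/\alpha_i\le2\kappa4^{-i}+4/3$ for $i\le r$. The right-hand side is below $4$ once $4^i\ge\kappa$, which proves (\ref{N1}).

For $i<r$ we also have $2\alpha_i\le\alpha_{i+1}\le1/2$. Thus $\sum_{i<r}\alpha_i\le1/2$ and $\prod_{i<r}(1-\alpha_i)\ge1/2$. Since $g_0/\alpha_0=2$ and $g_{i+1}/\alpha_{i+1}=(g_i/\alpha_i)/(1-\alpha_i)$, it follows that
\begin{equation}
2\alpha_i\le g_i\le4\alpha_i\ \ (i\le r),\qquad \tfrac12\le g_r\le2. \label{gb}
\end{equation}

\begin{lemma}\label{le1}
Let $h\in[1,\kappa]$, $a>0$ and $0\le4^{p+2}\kappa W\le a^2$. Suppose that $z_0\in[a/2,3a/2]$ and
\[
z_{i+1}=z_i-\frac{g_i}{a}\Big(\frac h2z_i^2+w_i\Big),\quad |w_i|\le W,
\]
for $i\in\mathbf{I}[0,N_1-1]$. Then $|z_i|\le2a$ for all $i\le N_1$, and
\[
|z_{N_1}|\le(3/4)^{2^p}a+2^{p+3}W/a\le a/2.
\]
\end{lemma}

\begin{proof}
Put $\mu_i=g_i/a$ for $i<r+p$ and $\mu_{r+p}=2^pg_r/a$. The last step then has the gain $2\mu_{r+p}$. Let $v_i=\mu_ihz_i$. For $i<r+p$,
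\begin{equation}
v_{i+1}=\frac{\mu_{i+1}}{\mu_i}\Big[\frac{v_i(2-v_i)}2-\mu_i^2hw_i\Big]. \label{vrec}
\end{equation}

We claim that $v_i\in[\alpha_i,2-\alpha_i]$ for $i\le r$. This holds for $i=0$, since $v_0\in[1/(2\kappa),3/2]$. Suppose that it holds for some $i<r$. By (\ref{gb}),
\[
|\mu_i^2hw_i|\le16\alpha_i^2\kappa W/a^2\le\alpha_i^2/2.
\]
So the bracket in (\ref{vrec}) lies between $\alpha_i-\alpha_i^2$ and $(1+\alpha_i^2)/2$. After multiplication by $4/(1+2\alpha_i)$, the lower endpoint is $\alpha_{i+1}$ and the sum of the endpoints is at most $2$. This proves the claim.

For $i\in\mathbf{I}[0,p]$, put $u_i=1-v_{r+i}$ and $\omega_i=\mu_{r+i}^2hW$. Then $|u_0|\le3/4$, $\omega_{i+1}=4\omega_i$, and $\omega_i\le4^{i-p-1}$ by (\ref{gb}). Equation (\ref{vrec}) gives $|u_{i+1}|\le u_i^2+2\omega_i$. By induction,
\begin{equation}
|u_i|\le(3/4)^{2^i}+\omega_i\le1, \label{ubd}
\end{equation}
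because (\ref{ubd}) implies
\[
u_i^2+2\omega_i\le(3/4)^{2^{i+1}}+\big(\tfrac32+\tfrac14+2\big)\omega_i.
\]

Write $\mu=\mu_{r+p}$, so that $2^{p-1}\le\mu a\le2^{p+1}$. The last step is $z_{N_1}=u_pz_{r+p}-2\mu w_{r+p}$, and $|z_{r+p}|\le2/(\mu h)$. Therefore
\[
|z_{N_1}|\le\frac{2(3/4)^{2^p}}{\mu h}+4\mu W
\le\Big(\frac34\Big)^{2^p}a+\frac{2^{p+3}W}{a}.
\]
Since $p\ge2$, this is at most $[(3/4)^4+1/8]a<a/2$.

Finally, all $v_i$ lie in $[0,2]$, so every step satisfies $|z_{i+1}|\le|z_i|+g_iW/a$. The gains at least double at each step, whence $\sum_ig_i\le2^{p+3}$. Thus $|z_i|\le3a/2+2^{p+3}W/a\le2a$.
\end{proof}

\emph{Proof of (i).} Let $x_j=\est(jN)-\theta^*$, so that $|x_0|\le a/2$. Suppose that $|x_j|\le a/2$, and set
\[
z_i=(-1)^j\big[\hat\theta(jN+i)+S(jN)-\theta^*\big],\quad i\in\mathbf{I}[0,N].
\]
This sequence satisfies the recursion of Lemma \ref{le1} with $h=H$ and $W=D$. Moreover,
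\begin{equation}
z_0=a+(-1)^jx_j,\qquad z_N=(-1)^jx_{j+1}. \label{ends}
\end{equation}
The lemma gives the asserted bounds and $|x_{j+1}|\le a/2$. Induction on $j$ completes the proof.

\emph{Proof of Corollary \ref{co2}.} Now $w_i=Q^*$ is constant. Let $F(x)$ be the value of $z_N$ for $z_0=a+x$. It maps $[-a/2,a/2]$ into itself. By the chain rule and (\ref{ubd}),
\[
|F'|=|2u_p-1|\prod_{i<r}|1-v_i|\prod_{i<p}|u_i|\le\vartheta_p
\]
on this interval. By (\ref{ends}), $\zeta_j=(-1)^jx_j$ satisfies $\zeta_{j+1}=-F(\zeta_j)$. Hence
\[
|x_j+x_{j+1}|=|\zeta_j-\zeta_{j+1}|\le a\vartheta_p^{\,j}.
\]
For large $p$, each of the last $\lfloor p/2\rfloor$ factors of the product defining $\vartheta_p$ is at most $2\cdot4^{i-p-1}$, and the others are at most $1$. So $\vartheta_p\le2^{-\lfloor p/2\rfloor^2}$, while $N=r+p+1$. Thus $\vartheta_p^{1/N}\to0$.

\emph{Proof of (ii).} Let $x=\est-\theta^*$ and $q(x)=\frac12x^{\T}Hx$. One step of (\ref{loop}) consists of the \emph{shift} $x\mapsto x+S(k)-S(k-1)$, followed by the \emph{feedback step} $x\mapsto x+M(k)(q(x)+w)$ with $|w|\le D$. A \emph{block} is a finite list of shifts and feedback steps that ends with a feedback step. Its length is the number of feedback steps.

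It suffices to find a block of length $N$ that maps $|x|\le\sigma_0$ into $|x|\le\eta\sigma_0$. Indeed, $q$ is even, so the block with all shifts and gains negated has the same property. Alternating the two blocks gives zero total shift over $2N$ steps, and hence $2N$-periodic $S$ and $M$.

Write $H=U^{\T}\mathrm{diag}\{h_1,\ldots,h_n\}U$ with $U$ unit upper triangular. Put $z=Ux$ and $q_j=\frac12\sum_{i\le j}h_iz_i^2$, so that $q_n=q$. From now on, subscripts of $x$ and $z$ denote coordinates. We have
\[
h_j=\min\{x^{\T}Hx:\ x_j=1,\ x_i=0\text{ for }i>j\}\in[1,\kappa].
\]
A change of $x_j$ changes $z_j$ by the same amount and leaves $z_i$ unchanged for $i>j$. Define
\[
\delta=\frac{\eta^2\sigma_0^2}{2n},\qquad E_n=\frac{\kappa\sigma_0^2}{2}+D,
\]
and, for $j=n,\ldots,1$,
\[
a_j=2^{p+6}E_j\sqrt{\kappa/\delta},\qquad E_{j-1}=22\kappa a_j^2.
\]
Then $E_j\ge\max\{D,n\delta\}$ and $a_j^2\ge4^{p+6}\kappa E_j$. We shall choose $p$ so that
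\begin{equation}
(3/4)^{2^p}a_j\le\sqrt{\delta/\kappa},\quad j\in\mathbf{I}[1,n]. \label{pc}
\end{equation}

Let $\mathcal B_0$ be the empty list, and define $\mathcal B_j$ as follows.
\begin{enumerate}
\item Shift by $a_je_j$.
\item For $i=0,\ldots,N_1-1$, run $\mathcal B_{j-1}$ and then make a feedback step with $M=-(g_i/a_j)e_j$.
\item Run $\mathcal B_{j-1}$ once more.
\end{enumerate}
This block moves only $x_1,\ldots,x_j$, and its length is $(N_1+1)^j-1$.

We claim that if $q\le E_j$ at the start of $\mathcal B_j$, then $q_j\le j\delta$ at its end. This is trivial for $j=0$. Assume it for $j-1$. During $\mathcal B_j$, the quantity $q-q_j\le E_j$ is constant, and the calls of $\mathcal B_{j-1}$ do not change $z_j$. Initially $|z_j|\le\sqrt{2E_j}\le a_j/2$.

As long as the calls of $\mathcal B_{j-1}$ start with $q\le E_{j-1}$, each feedback step along $e_j$ measures $\frac12h_jz_j^2$ plus a term of modulus at most
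\[
(j-1)\delta+E_j+D\le3E_j.
\]
Lemma \ref{le1} applies to these steps with $a=a_j$ and $W=3E_j$, and gives $|z_j|\le2a_j$ before and after each of them. Consequently, just before the shift or such a step we have $q\le2E_j+2\kappa a_j^2\le3\kappa a_j^2$, and the move along $e_j$ has length at most $4a_j$. Since $q(x+x')\le2q(x)+2q(x')$, the next call of $\mathcal B_{j-1}$ starts with
\[
q\le6\kappa a_j^2+16\kappa a_j^2=E_{j-1}.
\]
By induction over the calls, all of them start with $q\le E_{j-1}$. At the end, Lemma \ref{le1} and (\ref{pc}) give $|z_j|\le\frac{11}{8}\sqrt{\delta/\kappa}$, so $\frac12h_jz_j^2\le\delta$. The last call gives $q_{j-1}\le(j-1)\delta$, which proves the claim.

If $|x|\le\sigma_0$, then $q\le E_n$, so $\mathcal B_n$ ends with $|x|^2\le2n\delta=\eta^2\sigma_0^2$. It remains to choose $p$. With $K=22\cdot4^{p+6}\kappa^2$, we have $KE_{j-1}/\delta=(KE_j/\delta)^2$. Also $KE_n/\delta\le44\cdot4^{p+6}nR^4$. Therefore
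\[
a_j\sqrt{\kappa/\delta}\le(KE_{j-1}/\delta)^{1/2}
\le\big(44\cdot4^{p+6}nR^4\big)^{2^{n-j}}.
\]
Since $R\ge2$, condition (\ref{pc}) holds for $p=2n+\lceil\log_2\ln R\rceil+c_0$, with a large absolute integer $c_0$. Together with (\ref{N1}), this gives (\ref{Nn}).

If $H$ is diagonal, then $z=x$ and no nesting is needed. For $j=1,\ldots,n$ in turn, shift by $a_ne_j$ and make the $N_1$ feedback steps $M=-(g_i/a_n)e_j$. The other coordinates and $w$ contribute at most $n\delta+E_n+D\le3E_n$ in modulus. So each coordinate ends with $\frac12h_jx_j^2\le\delta$, as above. Condition (\ref{pc}) is needed only for $j=n$, where $p=\lceil\log_2\ln(nR)\rceil+c_0$ suffices. This gives (\ref{Nd}).

\subsection*{A3: Proof of Theorem \ref{th3}}

Substituting (\ref{meas}) and (\ref{quad}) into the definitions, we obtain
\[
\chi_j=\Gamma_jH\tilde\theta_j+w_j,\qquad \Omega_j=\Gamma_jH\Gamma_j+W_j,
\]
where $|w_j|\le\nu$, $W_j=W_j^{\T}$ and $\|W_j\|\le4nd_M/a^2$. Put $E_j=I_n-H^{1/2}\Gamma_jH^{1/2}$ and $x_j=H^{1/2}\tilde\theta_j$. Then (\ref{filt}) becomes
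\[
E_{j+1}=E_j^2+H^{1/2}W_jH^{1/2},\quad x_{j+1}=E_jx_j-H^{1/2}w_j.
\]
Here $E_0=I_n-H/H_M$ and $\|E_0\|\le1-1/\kappa$. For $d=0$ we get $E_j=E_0^{2^j}$, which commutes with $H$. This proves (i).

Under the condition of (ii), $\beta_j=1-\|E_j\|$ satisfies
\[
\beta_0\ge1/\kappa,\qquad\beta_{j+1}\ge\beta_j(2-\beta_j)-1/(4\kappa).
\]
If $1/\kappa\le\beta_j\le1/2$, then $\beta_{j+1}\ge5\beta_j/4$. If $\beta_j\ge1/2$, then $\beta_{j+1}\ge1/2$. Hence $\|E_j\|\le1$ for all $j$, which gives $\|\Gamma_j\|\le2/H_m$, and $\|E_j\|\le1/2$ for $j\ge j_0$. It follows that $|x_{j_0}|\le\sqrt{H_M}(|\tilde\theta_0|+j_0\nu)$ and
\[
|x_j|\le2^{j_0-j}|x_{j_0}|+2\sqrt{H_M}\,\nu,\quad j\ge j_0.
\]
Since $|\tilde\theta_j|\le|x_j|/\sqrt{H_m}$, we obtain (\ref{iss}).

\subsection*{A4: Proof of Theorem \ref{th4}}

Symbols introduced in this proof are local to it. Replacing $Q$ by $x\mapsto Q(\theta_0+\sigma_0x)/(H_m\sigma_0^2)$, we may assume $\theta_0=0$, $\sigma_0=H_m=1$ and $H_M=\kappa$.

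\textbf{Step 1: Programs.} A \emph{program} is a fixed finite list of instructions, each of which computes a new real register from earlier ones. A \emph{linear} instruction forms a linear combination plus a constant, with fixed coefficients. A \emph{measurement} evaluates $Q$ at a vector of registers. A program with linear instructions and $N$ measurements is realized by $N$ steps of (\ref{lin}), with a state that stores $\theta_0$ and the past measurements.

We also allow \emph{derivative} instructions $v^{\T}\nabla Q(x)$, where $x$ and $v$ are vectors of registers. Each can be replaced by two measurements, since
\[
\Big|\frac{Q(x+\tau v)-Q(x)}{\tau}-v^{\T}\nabla Q(x)\Big|\le\frac{\kappa\tau|v|^2}{2}.
\]
To justify this, fix a program of linear and derivative instructions. Since $|\nabla Q(x)|\le\kappa(|x|+1)$, its registers are bounded uniformly in $Q$. Its instructions are Lipschitz on bounded sets, also uniformly in $Q$. By induction over the instructions, the error caused by the replacement tends to zero as $\tau\to0$, uniformly in $Q$. The number of measurements does not depend on $\tau$.

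\textbf{Step 2: An approximate sign.} Let
\[
G(w)=e_1^{\T}[\nabla Q(we_1)-\nabla Q(0)].
\]
This function is increasing, with $G(0)=0$ and $|w|\le|G(w)|\le\kappa|w|$. For any scalar registers $v$ and $w$, the product $vG(w)$ costs two derivative instructions.

Fix $\delta\in(0,1/2]$, and put
\[
\ell=\lceil\log_{4/3}(2\kappa)\rceil,\quad J=\lceil\log_2(2\kappa/\delta)\rceil,\quad L=\ell J.
\]
For $|x|\le1$, set $w_0=x$ and, for $k\in\mathbf{I}[0,L-1]$,
\[
\mu_k=2^{\lfloor k/\ell\rfloor}/\kappa,\quad u_k=\mu_kG(w_k),\quad w_{k+1}=(1-u_k^2)w_k.
\]
Define $s(x)=L^{-1}\sum_ku_k$. Both $s(x)$ and $s(x)v$, for any register $v$, cost $\mathrm{O}(L)$ derivative instructions. We claim that
\begin{equation}
|s(x)|\le1,\quad xs(x)\ge0,\quad |s(x)|\ge\frac1{2L}\ \text{ if }|x|\ge\delta. \label{sign}
\end{equation}

The iteration has $J$ stages of $\ell$ steps, each with a constant gain $\mu$. Suppose that a stage starts with $\mu|G(w)|\le1$, as the first one does. During the stage $w$ does not change sign, and $|w|$ and $|G(w)|$ do not increase. If $\mu|G(w)|>1/2$ at the end of the stage, then every step has multiplied $|w|$ by at most $3/4$. The initial $|w|$ was at most $1/\mu$. So at the end
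\[
\mu|G(w)|\le\kappa(3/4)^\ell\le1/2,
\]
a contradiction. Thus the stage ends with $\mu|G(w)|\le1/2$, and the starting condition holds again after the gain is doubled.

Consequently $|u_k|\le1$ and $xu_k\ge0$ for all $k$, and $|w_L|\le\kappa2^{-J}\le\delta/2$. If $|x|\ge\delta$, then $\prod_k(1-u_k^2)\le1/2$. Hence $\sum_k|u_k|\ge\sum_ku_k^2\ge1/2$, which proves (\ref{sign}).

\textbf{Step 3: Multiplication.} Let $|x|,|v|\le1$. We use successive approximation, as in the CORDIC method \cite{vol59}. Put $\beta_j=(1-\frac1{4L})^j$, $x_0=x$, $\pi_0=0$, and
\[
x_{j+1}=x_j-\tfrac{\beta_j}2s(x_j),\qquad
\pi_{j+1}=\pi_j+\tfrac{\beta_j}2s(x_j)v.
\]
The same unknown factor $s(x_j)$ enters both updates, so $\pi_j=(x-x_j)v$ exactly.

We show by induction that $|x_j|\le\max\{\beta_j,\delta\}$. If $\delta<|x_j|\le\beta_j$, then (\ref{sign}) gives
\[
|x_{j+1}|\le\max\Big\{|x_j|-\frac{\beta_j}{4L},\frac{\beta_j}2\Big\}\le\beta_{j+1}.
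\]
If $|x_j|\le\delta$, it gives $|x_{j+1}|\le\max\{\delta,\beta_j/2\}$. Thus $|\pi_j-xv|\le\delta$ for $j=\lceil4L\ln(1/\delta)\rceil$. One program therefore multiplies to accuracy $\delta$, for every admissible $Q$, with
\begin{equation}
\mathrm{O}\big(L^2\ln(1/\delta)\big)=\mathrm{O}\big(\ln^5(\kappa/\delta)\big) \label{cost}
\end{equation}
derivative instructions.

\textbf{Step 4: An ellipsoid method without divisions or tests.} In this step we allow exact products of registers. Let $X=n\kappa/\eta\ge4$ and $\rho=X^{-c_1}$, where the absolute constant $c_1\ge1$ is chosen below. Put
\[
r=\frac{\rho}{\kappa^2},\quad t=\frac1{16n},\quad
K=\Big\lceil128n^2\ln\frac2r\Big\rceil+1,\quad \Lambda=\frac{\kappa K}{r}.
\]
Start from $x_0=0\in\mathbf{R}^n$ and $P_0=2I_n$. For $k<K$, let $f_k=\nabla Q(x_k)$ and
\[
\begin{aligned}
x_{k+1}&=x_k-tP_kq_k,\\
P_{k+1}&=(1+2t^2)P_k(I_n-tq_kq_k^{\T}).
\end{aligned}
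\]
The vector $q_k$ is obtained from $rP_k^{\T}f_k/(5\Lambda)$ by $\lceil\log_{11/8}(5\Lambda/(r^2\rho))\rceil$ applications of $q\mapsto q(3-|q|^2)/2$. On the unit ball this map preserves the direction, does not decrease the norm, and keeps it at most $1$. If $|q|\le1/2$, it multiplies the norm by at least $11/8$.

Since $(1+2t^2)^K\le e^{K/(128n^2)}\le5/(2r)$, induction on $k$ gives
\[
\|P_k\|\le5/r,\quad |x_k-\theta^*|\le K/r,\quad |f_k|\le\Lambda,\quad |q_k|\le1.
\]
Moreover, $|q_k|\ge1/2$ whenever $|P_k^{\T}f_k|\ge r\rho$.

We claim that $|f_k|\le\rho$ for some $k<K$. Suppose not. We show by induction that the ellipsoid $\mathcal E_k=\{x_k+P_kz:|z|\le1\}$ contains the ball $\mathcal V$ of radius $r$ about $\theta^*$. This holds for $k=0$. If it holds for $k$, then $|P_k^{\T}f_k|\ge r|f_k|$, so $\gamma=|q_k|\in[1/2,1]$. For $x=x_k+P_kz\in\mathcal V$, assumption \textbf{A4} gives
\[
f_k^{\T}(x-x_k)\le r|f_k|-|x_k-\theta^*|^2\le r|f_k|-|f_k|^2/\kappa^2\le0.
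\]
Hence the component of $z$ along $q_k$ equals $-\sigma$ for some $\sigma\in[0,1]$. The vector $z'=P_{k+1}^{-1}(x-x_{k+1})$ satisfies
\[
(1+2t^2)^2|z'|^2\le\frac{(\sigma-t\gamma)^2}{(1-t\gamma^2)^2}+1-\sigma^2.
\]
The right-hand side is convex in $\sigma$. It is at most $1$ for $\sigma=1$ and at most $1+4t^2$ for $\sigma=0$. Thus $|z'|\le1$, and $\mathcal V\subset\mathcal E_{k+1}$. In addition,
\[
\frac{\det P_{k+1}}{\det P_k}\le e^{2nt^2-t/4}=e^{-1/(128n)}.
\]
Comparing volumes gives $r^n\le2^ne^{-K/(128n)}$, contrary to the choice of $K$. The claim follows.

To select a good iterate without a test, let $m$ be the smallest power of two with $m\ge(4K\Lambda/\eta)^2$. Set $b_0=0$ and
\[
\lambda_k=(1-|f_k|^2/\Lambda^2)^m,\qquad b_{k+1}=b_k+\lambda_k(x_k-b_k).
\]
The weight $\lambda_k\in[0,1]$ is computed by $\log_2m$ squarings. We have $|b_k-\theta^*|\le\Lambda$ and
\[
\lambda_k|x_k-\theta^*|\le|f_k|e^{-m|f_k|^2/\Lambda^2}\le\Lambda/\sqrt m\le\eta/(4K).
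\]
Therefore
\[
|b_{k+1}-\theta^*|\le(1-\lambda_k)|b_k-\theta^*|+\eta/(4K).
\]
At an index with $|f_k|\le\rho$, the first term on the right is at most
\[
m\rho^2/\Lambda\le32K^3\kappa^3\rho/\eta^2.
\]
Since $K=\mathrm{O}(c_1n^2\ln X)$, this is at most $\eta/4$ for a large absolute $c_1$. We conclude that $|b_K-\theta^*|\le\eta/2$.

\textbf{Step 5: The linear scheme.} The computation in Step 4 consists of $V=\mathrm{O}(n^4\ln^2X)$ scalar instructions. Each is a linear instruction in at most two registers, a product of two registers, or a partial derivative of $Q$. All coefficients and registers are bounded by some $Z=X^{\mathrm{O}(1)}$, uniformly in $Q$.

Replace every product by the program of Step 3, scaled to inputs of modulus at most $Z+1$. Each replacement adds an error of at most $(Z+1)^2\delta$. While the accumulated errors are at most $1$, each instruction amplifies them by at most $X^{\mathrm{O}(1)}$. Hence some $\delta$ with $\ln(1/\delta)=\mathrm{O}(V\ln X)$ keeps all errors below $1$ and changes $b_K$ by at most $\eta/4$.

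By (\ref{cost}), the resulting program has $\mathrm{O}(V^6\ln^5X)$ derivative instructions, and all its other instructions are linear. By Step 1, we can replace the derivative instructions by twice as many measurements, with a further error of at most $\eta/4$. This gives a linear scheme with $|\est(N)-\theta^*|\le\eta\sigma_0$ and with $N$ as stated.

Finally, store the output as the new $\theta_0$ and repeat. Assumption \textbf{A1} still holds, so this is the required $N$-periodic scheme. Using $\eta^j\sigma_0$ in place of $\sigma_0$ after the $j$th period gives the last assertion.

\end{document}
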